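\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{center}
{\Large \textbf{Approximation error of single hidden layer neural networks with any number of fixed weights}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} \textit{We compute the approximation error of single hidden layer neural networks with an arbitrary finite set of fixed weights. On a convex body it is a supremum of alternating means over finite cycles. This holds for all weights in the plane, and for all algebraic and almost all real weights in any dimension. We characterize the exceptional weights and prove a limiting form of the formula for all weights and all compact sets.}

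\bigskip

\centerline{\textbf{1. INTRODUCTION}}

\bigskip

A \textit{single hidden layer neural network} with a continuous \textit{activation function} $\sigma$ is a finite sum
\[
\sum_j c_j\,\sigma(w^j\cdot x-\theta_j),\qquad x\in\R^d,
\]
with \textit{weights} $w^j\in\R^d$ and real $c_j,\theta_j$. If the weights are free and $\sigma$ is not a polynomial, such sums are dense in $C(Q)$ for every compact $Q$ (Leshno, Lin, Pinkus and Schocken \cite{LLPS}). If the weights are confined to a finite set, density survives only on special sets $Q$ (see \cite{I12}). One then wants to know the \textit{approximation error}, that is, the distance from a given $f\in C(Q)$ to the networks.

For two weights and $\sigma$ not mean periodic, Ismailov \cite{I22} proved that this error equals
\[
\sup_{p}\Big|\frac1{2n}\sum_{j=1}^{2n}(-1)^{j+1}f(p_j)\Big|, \tag{1.1}
\]
where $p=(p_1,\dots,p_{2n})$ runs over the closed paths in $Q$. He assumed that $f$ has a best approximation by sums of two ridge functions, and that paths in $Q$ can be closed with a bounded number of extra points. Formulas of this type go back to Diliberto and Straus \cite{DS}; see \cite{Kh} for their history. Asgarova and Ismailov \cite{AsI} extended (1.1) to proximinal sums of two algebras, and Marshall and O'Farrell \cite{MO} had earlier found a formula for two algebras involving infinite paths.

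For more than two summands there is Golomb's formula \cite{Go}, whose proof was completed in \cite{I09}. It concerns sums of functions of the coordinates on a Cartesian product, and thus corresponds to linearly independent weights. The problem of computing the error for more than two weights is raised in the closing remark of \cite{I22}.

In this paper we prove (1.1), with cycles in place of closed paths, for any number of weights. The set $Q$ may be any convex body or, more generally, any star body, and $f$ is an arbitrary continuous function. Neither a best approximation nor a closing condition is needed. We show that the formula holds exactly when the weights satisfy a condition which does not depend on $Q$. We verify this condition for all weights in $\R^2$, for all weights with algebraic coordinates, and for almost all weights in $\R^d$. We also give a limiting formula with no hypothesis on the weights or on $Q$. It implies the theorem of \cite{I22} without the best approximation assumption. Finally, for algebraic weights and convex bodies, cycles with $n$ distinct points determine the error to within a constant times the modulus of continuity of $f$ at $1/n$, in every dimension.

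The condition on the weights is related to a smoothness problem of Buhmann and Pinkus. Aliev and Ismailov \cite{AlI} proved that a smooth sum of arbitrary ridge functions on $\R^d$ is a sum of smooth ridge functions and a polynomial, and that the polynomial is not needed for rational directions. Aliev \cite{Al} recently showed that it is needed in general. His example supplies our exceptional weights. We also borrow the averaging that defines box splines \cite{BHR}, invariant means \cite{Gr}, and Meyer's model sets \cite{Me}, whose projections have been studied in discrete tomography \cite{BG}.

\bigskip

\centerline{\textbf{2. THE MAIN RESULT}}

\bigskip

Let $W=(a^1,\dots,a^k)$ be a system of nonzero vectors in $\R^d$, and let $\cN(\sigma)$ be the span of the functions $\sigma(a^i\cdot x-\theta)$, $1\le i\le k$, $\theta\in\R$. Write $\|\cdot\|_X$ for the supremum norm on $X$. For a nonempty compact $Q\subset\R^d$ and $f\in C(Q)$ put
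\[
E(f,\cN(\sigma))=\inf_{v\in\cN(\sigma)}\|f-v\|_Q .
\]
Let $\cR^*(W)$ be the space of sums $\sum_i g_i(a^i\cdot x)$ with arbitrary $g_i:\R\to\R$, and let $\cR(W)$ be the space of such sums with continuous $g_i$. Put $E_W(f,Q)=\inf_{v\in\cR(W)}\|f-v\|_Q$.

Throughout, $\sigma$ is continuous and \textit{not mean periodic}. This means that its translates span a dense subspace of $C(\R)$ in the topology of uniform convergence on compact sets. The usual sigmoidal functions and the Gaussian are of this kind (see \cite{I22}). For such $\sigma$ we clearly have
\[
E(f,\cN(\sigma))=E_W(f,Q). \tag{2.1}
\]
A weight parallel to another one therefore adds nothing, and we assume that the $a^i$ are pairwise linearly independent.

Put $Q_\eps=\{x:\dist(x,Q)\le\eps\}$, and let $\omega(f,X;\delta)$ be the modulus of continuity of $f$ on $X$. When values outside $Q$ are needed, we extend $f$ in any way to a continuous function on $\R^d$ with compact support, and write $\omega(\delta)=\omega(f,\R^d;\delta)$.

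The next notion appears in equivalent forms in \cite{I08,I21}.

\bigskip

\textbf{Definition 2.1.} \textit{A sequence $p=(p_1,\dots,p_{2n})$ of points, not necessarily distinct, is a cycle with respect to $W$ if, for every $i$, the numbers $a^i\cdot p_2,a^i\cdot p_4,\dots,a^i\cdot p_{2n}$ are a rearrangement of $a^i\cdot p_1,a^i\cdot p_3,\dots,a^i\cdot p_{2n-1}$.}

\bigskip

We set
\[
G_p(f)=\frac1{2n}\sum_{j=1}^{2n}(-1)^{j+1}f(p_j),\qquad S_W(f,X)=\sup_{p\subset X}|G_p(f)|,
\]
where $p$ runs over the cycles with respect to $W$. The maps $x\mapsto x_0+tx$ carry cycles to cycles.

For $k=2$, a \textit{path} is a sequence in which consecutive points are distinct and have, alternately, the same value of $a^1\cdot x$ and the same value of $a^2\cdot x$. A path of even length is \textit{closed} if it remains a path when its first point is appended. Every closed path is a cycle. Conversely, in a cycle cancel pairs of equal points standing at positions of opposite parity. The two rearrangements give two matchings between the remaining odd and even positions, and their union splits into closed paths. If one of these passes twice through a point, it splits further. Hence either $G_p=0$, or $|G_p(f)|\le|G_q(f)|$ for a closed path $q$ made of distinct points of $p$. So for two weights $S_W(f,Q)$ is the quantity (1.1), an empty supremum being $0$.

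Let $\cP(W)$ be the space of polynomials belonging to $\cR^*(W)$. It is invariant under dilations, so it contains the homogeneous parts of its elements. Let $H_m$ be the space of homogeneous polynomials of degree $m$ which depend only on the orthogonal projection of $x$ onto the span of $W$.

\bigskip

\textbf{Definition 2.2.} \textit{The system $W$ is regular if $\cP(W)\subset\cR(W)$. It is algebraic if all coordinates of all $a^i$ are algebraic numbers. It is in general position if, for each $m\ge1$, the powers $(a^i\cdot x)^m$, $1\le i\le k$, are linearly independent or span $H_m$.}

\bigskip

\textbf{Definition 2.3.} \textit{A compact set $Q$ is a star body if there is a point $c$ such that $c+\lambda(Q-c)$ lies in the interior of $Q$ for all $0\le\lambda<1$.}

\bigskip

Every convex body (a compact convex set with interior points) is a star body.

Call $e=(e_1,\dots,e_k)\in(\R^d)^k$ an \textit{$i$-system} if $a^i\cdot e_j=1$ for all $j$ and $a^j\cdot e_j=0$ for $j\ne i$. Such systems exist by pairwise independence. Write $\Delta_y w(x)=w(x+y)-w(x)$ and $\partial^e=\partial_{e_1}\cdots\partial_{e_k}$. If $w=\sum_j g_j(a^j\cdot x)$, then
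\[
\Delta_{se_1}\cdots\Delta_{se_k}w(x)=(\Delta_s^kg_i)(a^i\cdot x), \tag{2.2}
\]
and $\partial^ew(x)=g_i^{(k)}(a^i\cdot x)$ when the $g_j$ are smooth.

Applying the operators $\prod_{j\ne i}\partial_{e_j}$, we see that the powers $(a^i\cdot x)^m$ are independent whenever $k\le m+1$. For $m=1$ they always span $H_1$, and for $d=2$ we have $\dim H_m\le m+1$. Thus \textit{every system with $d=2$ or $k\le3$ is in general position}. For any $d$ and $k$, the $m$-th powers of all linear forms span all forms of degree $m$. So the rank of our $k$ powers equals $\min\{k,\binom{m+d-1}{m}\}$ outside the zero set of a nonzero polynomial in $W$. Only finitely many $m$ matter. Hence \textit{general position holds on an open set of full measure in $(\R^d)^k$}.

We need five lemmas. The first is a standard duality argument.

\bigskip

\textbf{Lemma 2.1.} \textit{Let $f$ be any real function on a nonempty set $X\subset\R^d$. Then $S_W(f,X)\le\|f-v\|_X$ for all $v\in\cR^*(W)$. If $S_W(f,X)<\infty$, equality holds for some $v$. If $X$ is finite, then $S_W(f,X)=|G_p(f)|$ for a cycle $p\subset X$ with at most $1+\sum_i\#(a^i\cdot X)$ distinct points.}

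\begin{proof}
The inequality holds because $G_p(v)=0$. Suppose $S=S_W(f,X)<\infty$. Consider the space of finitely supported functions $\mu:X\to\R$ with the $\ell^1$ norm, and write $\mu(f)=\sum_x\mu(x)f(x)$. Define
\[
(\pi\mu)(i,t)=\sum_{x:\ a^i\cdot x=t}\mu(x),\qquad Z=\ker\pi .
\]
Given a nonzero integer-valued $\mu\in Z$, list each $x$ exactly $|\mu(x)|$ times, at odd positions if $\mu(x)>0$ and at even positions otherwise. This gives a cycle $p$ with $G_p(f)=\mu(f)/\|\mu\|$. The equations defining $Z$ have integer coefficients, so rational-valued elements are dense in $Z$. Hence $\mu\mapsto\mu(f)$ has norm $S$ on $Z$.

By the Hahn--Banach theorem there is a function $u$ with $\|u\|_X\le S$ and $\mu(f-u)=0$ for all $\mu\in Z$. Thus $\mu(f-u)=\ell(\pi\mu)$ for all $\mu$, where $\ell$ is a linear functional on the finitely supported functions of $(i,t)$. Let $g_i(t)$ be the value of $\ell$ on the indicator of $(i,t)$. Taking point masses for $\mu$, we get $f-u=\sum_ig_i(a^i\cdot x)$ on $X$.

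Let $X$ be finite. If $S=0$, take $p=(x,x)$. Otherwise choose $\mu_0\in Z$ with $\|\mu_0\|=1$ and $\mu_0(f)=S$, and signs $s(x)=\pm1$ with $s\mu_0\ge0$. On the polytope $\{\mu\in Z: s\mu\ge0,\ \sum_x s(x)\mu(x)=1\}$ the maximum $S$ of $\mu(f)$ is attained at a vertex. A vertex is rational, and it has no more nonzero coordinates than there are equations, namely $1+\sum_i\#(a^i\cdot X)$.
\end{proof}

The difficulty is that the functions $g_i$ given by Lemma 2.1 may be unbounded and nonmeasurable. The next two lemmas replace them by continuous ones.

\bigskip

\textbf{Lemma 2.2.} \textit{Let $W$ be algebraic. There is a constant $C_0=C_0(W)$ such that for every compact $Q$, every $\eps>0$ and every $f\in C(Q_\eps)$, some cycle $p\subset Q_\eps$ with at most $C_0(1+\diam Q/\eps)$ distinct points satisfies}
\[
E_W(f,Q)\le|G_p(f)|+\omega(f,Q_\eps;\eps).
\]

\begin{proof}
Multiplying the weights by a positive integer changes neither the ridge sums nor the cycles. So we may assume that their coordinates lie in the ring of integers $\mathcal O$ of a number field $\mathbb K\subset\R$. For $t\in\mathbb K$ let $t'$ be the tuple of images of $t$ under the other embeddings of $\mathbb K$ in $\mathbb C$, with one embedding taken from each complex conjugate pair. Then $t\mapsto t'$ is a ring homomorphism into a product $Y$ of copies of $\R$ and $\mathbb C$, where $Y=\{0\}$ if $\mathbb K=\mathbb Q$. The set $L=\{(t,t'):t\in\mathcal O\}$ is a lattice of full rank in $\R\times Y$ (see \cite[Ch.~I, \S5]{Ne}). Hence $\Lambda=\{(z,z'):z\in\mathcal O^d\}$ is a lattice of full rank in $\R^d\times Y^d$.

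The real linear map
\[
A_i(x,y)=\Big(a^i\cdot x,\ \sum_{j=1}^d(a^i_j)'y_j\Big)
\]
sends $\Lambda$ into $L$. In lattice bases it has an integer matrix, so its kernel is spanned by vectors of $\Lambda$. Fix a finite set $\Xi\subset\Lambda$ containing a basis of $\ker A_i$ for each $i$.

Let $\beta_0\ge0$ be a continuous function with compact support on $\R^d\times Y^d$ whose translates by $\Lambda$ sum to $1$; a product of hat functions in lattice coordinates will do. Using the commuting operators $M_\xi F(u)=\int_0^1F(u-t\xi)\,dt$, put $\beta=\big(\prod_{\xi\in\Xi}M_\xi\big)\beta_0$. This function has all the properties just required of $\beta_0$.

We claim that for every $i$ and every function $g:\R\to\R$,
\[
\sum_{z\in\mathcal O^d}g(a^i\cdot z)\,\beta(x-z,-z')\quad\text{is a continuous function of }a^i\cdot x. \tag{2.3}
\]
Indeed, the sum $F_0(u)=\sum_zg(a^i\cdot z)\beta_0(u-(z,z'))$ is locally finite, hence continuous. Each $\xi\in\Xi\cap\ker A_i$ is a period of $F_0$, so $M_\xi F_0$ is constant on all lines parallel to $\xi$. Therefore $F=\big(\prod_{\xi\in\Xi}M_\xi\big)F_0$ is invariant under all translations from $\ker A_i$. The sum in (2.3) is $F(x,0)$, and $(x,0)\in\ker A_i$ whenever $a^i\cdot x=0$. This proves the claim.

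Choose $R>0$ so that $\beta(x,y)=0$ unless $|x|\le R$ and $|y|\le R$. Put $h=\eps/R$ and
\[
X=\{hz:\ z\in\mathcal O^d,\ |z'|\le R\}\cap Q_\eps .
\]
This set is finite. For $x\in Q$ the numbers $\beta(x/h-z,-z')$ sum to $1$, and they vanish unless $hz\in X$ and $|hz-x|\le\eps$. In particular, $X$ is nonempty. If $hz\in X$ and $t=a^i\cdot z$, then $(t,t')\in L$, the number $t$ lies in a fixed interval of length $|a^i|R(2+\diam Q/\eps)$, and $|t'|$ is bounded by a constant depending only on $W$. Counting lattice points, we obtain $1+\sum_i\#(a^i\cdot X)\le C_0(1+\diam Q/\eps)$.

Lemma 2.1 gives a cycle $p\subset X$ of the required size and $v\in\cR^*(W)$ with $\|f-v\|_X=|G_p(f)|$. By (2.3), the function
\[
w(x)=\sum_{z\in\mathcal O^d}v(hz)\,\beta(x/h-z,-z')
\]
belongs to $\cR(W)$. For $x\in Q$, $w(x)$ is a convex combination of values of $v$ at points of $X$ within distance $\eps$ of $x$. Each of these values differs from $f(x)$ by at most $|G_p(f)|+\omega(f,Q_\eps;\eps)$.
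\end{proof}

\textbf{Lemma 2.3.} \textit{Let $W$ be arbitrary, let $Q$ be compact and connected, and let $\eps>0$. There are $v\in\cR(W)$ and $P\in\cP(W)$ such that}
\[
\|f-v-P\|_Q\le S_W(f,Q_{2\eps})+\omega(\eps).
\]

\begin{proof}
Every abelian group has an invariant mean, that is, a positive translation invariant linear functional $\mathfrak m$ on all bounded functions, with $\mathfrak m(1)=1$ (see \cite{Gr}). Take one on $\R^d$. For a bounded function $\psi$ with bounded support put $I(\psi)=\mathfrak m\big(\sum_{n\in\mathbb Z^d}\psi(\cdot+n)\big)$. The functional $I$ is positive, linear and translation invariant. Moreover, $|I(\psi)|\le C\sup|\psi|$ for $\psi$ supported in a fixed bounded set.

Take a nonzero $C^\infty$ function $\varphi\ge0$ supported in $\{|y|\le\eps\}$. A finite sum of its translates dominates a positive multiple of the indicator of $[0,1)^d$. So $I(\varphi)>0$, and we normalize $I(\varphi)=1$.

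Put $S=S_W(f,Q_{2\eps})$. By Lemma 2.1 there is an element of $\cR^*(W)$ within $S$ of $f$ on $Q_{2\eps}$. Let $u$ equal this element on $Q_{2\eps}$ and $0$ elsewhere. Then $u$ is bounded, and we may define
\[
w(x)=I_y\big[u(x+y)\varphi(y)\big]=I_y\big[u(y)\varphi(y-x)\big].
\]
The second expression shows that $w\in C^\infty$, since the difference quotients of $\varphi$ and of its derivatives converge uniformly. The first shows that $\|f-w\|_Q\le S+\omega(\eps)$.

The open set $U=\{x:\dist(x,Q)<\eps\}$ is connected. If $p\subset U$ is a cycle and $|y|\le\eps$, then $p+y$ is a cycle in $Q_{2\eps}$. Hence $G_p(w)=I_y[G_{p+y}(u)\varphi(y)]=0$. By Lemma 2.1, $w=\sum_ih_i(a^i\cdot x)$ on $U$ for some functions $h_i$.

What remains is a local version of results of \cite{DSh,AlI}. Let $e$ be an $i$-system. Dividing (2.2) by $s^k$ and letting $s\to0$, we get
\[
\partial^ew(x)=\gamma_i(a^i\cdot x)\quad(x\in U),\qquad\text{where }\gamma_i=\lim_{s\to0}s^{-k}\Delta_s^kh_i .
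\]
The function $\gamma_i$ does not depend on $e$. It is smooth on the open interval $a^i\cdot U$ because $w$ is smooth. Choose $g_i$ on this interval with $g_i^{(k)}=\gamma_i$, and put $P=w-\sum_ig_i(a^i\cdot x)$. Then $\partial^eP=0$ on $U$ for every $i$ and every $i$-system $e$.

The symbols $\prod_j(e_j\cdot\zeta)$ of these operators have no common zero $\zeta\in\mathbb C^d\setminus\{0\}$. Indeed, given such $\zeta$, choose $i$ so that $\zeta\notin\mathbb Ca^j$ for all $j\ne i$. The admissible vectors $e_j$ span $(a^j)^\perp$ if $j\ne i$, and span $\R^d$ if $j=i$. So each $e_j$ can be chosen with $e_j\cdot\zeta\neq0$. By Hilbert's Nullstellensatz, the ideal generated by the symbols contains all monomials of some degree. All derivatives of $P$ of that order vanish, so $P$ is a polynomial on the connected set $U$.

For any cycle $p\subset\R^d$, the expression $G_{x+tp}(P)$ is a polynomial in $(x,t)$. It vanishes near $(x_0,0)$ for $x_0\in U$, hence identically. So $G_p(P)=0$, and $P\in\cP(W)$ by Lemma 2.1. To obtain $v$, extend each $g_i$ continuously from the compact set $a^i\cdot Q$ to $\R$.
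\end{proof}

\textbf{Lemma 2.4.} \textit{A system in general position is regular.}

\begin{proof}
Let $P=\sum_ig_i(a^i\cdot x)$ be a homogeneous polynomial of degree $m\ge1$, with arbitrary $g_i$. Clearly $P\in H_m$. If the powers $(a^i\cdot x)^m$ span $H_m$, we are done. So assume that they are independent.

Applying $\Delta_{se_i}^m$ to (2.2) gives $\Delta_s^{k+m}g_i=0$ for all $s$. Every solution of this equation has the form $\sum_{l<k+m}B_{il}(t,\dots,t)$ with $B_{il}:\R^l\to\R$ symmetric and $\mathbb Q$-multilinear (see \cite[\S15.9]{Ku}). Replace $x$ by $qx$, $q\in\mathbb Q$, and compare the coefficients of $q^m$. With $B_i=B_{im}$ we get $P(x)=\sum_iB_i(a^i\cdot x,\dots,a^i\cdot x)$. A symmetric multiadditive map is determined by its diagonal. Hence
\[
\sum_Jc_J\,x^1_{j_1}\cdots x^m_{j_m}=\sum_iB_i(a^i\cdot x^1,\dots,a^i\cdot x^m)\qquad(x^1,\dots,x^m\in\R^d), \tag{2.4}
\]
where $J=(j_1,\dots,j_m)$ runs over $\{1,\dots,d\}^m$ and $c=(c_J)$ is the symmetric array of coefficients of $P$.

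Consider the commutative ring $\mathcal A=\R\otimes_{\mathbb Q}\dots\otimes_{\mathbb Q}\R$ with $m$ factors, and the surjective ring homomorphism $\chi:\mathcal A\to\R$ given by $\chi(t_1\otimes\dots\otimes t_m)=t_1\cdots t_m$. We regard each $B_i$ as a $\mathbb Q$-linear map $\mathcal A\to\R$. Let $T$ be the $k\times d^m$ matrix over $\mathcal A$ with entries $T_{iJ}=a^i_{j_1}\otimes\dots\otimes a^i_{j_m}$. Substituting multiples of coordinate vectors in (2.4) and adding, we obtain
\[
c\cdot\chi(z)=\sum_iB_i\big((Tz)_i\big)\qquad\text{for all }z\in\mathcal A^{d^m}. \tag{2.5}
\]

The rows of the real matrix $\chi(T)$ are the coefficient arrays of the powers $(a^i\cdot x)^m$, so they are independent. Thus $T$ has a $k\times k$ submatrix $T_0$ with $\chi(\det T_0)\ne0$. Let $\zeta\in\ker\chi(T)$, and choose $z^0$ with $\chi(z^0)=\zeta$. Let $z^1$ equal $\operatorname{adj}(T_0)Tz^0$ in the positions of the columns of $T_0$, and $0$ elsewhere. Then $Tz^1=(\det T_0)Tz^0$ and $\chi(z^1)=0$. So $z=(\det T_0)z^0-z^1$ satisfies $Tz=0$ and $\chi(z)=\chi(\det T_0)\zeta$. By (2.5), $c\cdot\zeta=0$.

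It follows that $c$ is a real linear combination of the rows of $\chi(T)$. That is, $P$ is a linear combination of the powers $(a^i\cdot x)^m$.
\end{proof}

The last lemma reduces arbitrary weights to algebraic ones.

\bigskip

\textbf{Lemma 2.5.} \textit{For every $W$, every compact $Q$ and every $\eps>0$ there are algebraic systems $W_n\to W$ such that}
\[
E_W(f,Q)\le\liminf_{n\to\infty}E_{W_n}(f,Q_{4\eps})+\omega(\eps).
\]

\begin{proof}
Cover $Q$ by open balls $U_1,\dots,U_l$ of radius $\eps$ with centres $c_j\in Q$. Put $J_{ij}=\{t:|t-a^i\cdot c_j|<2\eps|a^i|\}$ and $J_i=\bigcup_jJ_{ij}$. We consider only systems $V=(b^1,\dots,b^k)$ so close to $W$ that they admit uniformly bounded $i$-systems and
\[
b^i\cdot U_j\subset J_{ij}\subset b^i\cdot Q_{3\eps}\qquad\text{for all }i,j. \tag{2.6}
\]

Let $\Pi$ be the finite dimensional space of tuples $\phi=(\phi_1,\dots,\phi_k)$, where $\phi_i:J_i\to\R$ is a polynomial of degree less than $k$ on each component of $J_i$. Let $\Phi_V\phi$ be the $l$-tuple of polynomials which agree with $\sum_i\phi_i(b^i\cdot x)$ on $U_1,\dots,U_l$. In monomial bases, the entries of the linear map $\Phi_V$ are polynomials in $V$ with integer coefficients.

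The requirements that $\operatorname{rank}\Phi_V=\operatorname{rank}\Phi_W$ and that $V$ lie in a given rational box around $W$ form a finite Boolean combination of polynomial equations and inequalities over $\mathbb Q$. By the Tarski--Seidenberg principle \cite[Ch.~5]{BCR}, such a system has a solution in real algebraic numbers as soon as it has a real solution. Since $W$ is a solution, there are algebraic $W_n=(a^1_n,\dots,a^k_n)\to W$ with $\operatorname{rank}\Phi_{W_n}=\operatorname{rank}\Phi_W$.

Choose $v_n\in\cR(W_n)$ with $\|f-v_n\|_{Q_{4\eps}}\le E_{W_n}(f,Q_{4\eps})+1/n$. Convolve $v_n$ with a fixed smooth probability density supported in $\{|y|\le\eps\}$. We obtain $w_n=\sum_ig_{in}(a^i_n\cdot x)$ with smooth $g_{in}$, and
\[
\|f-w_n\|_Q\le E_{W_n}(f,Q_{4\eps})+1/n+\omega(\eps). \tag{2.7}
\]
Below, ``bounded'' means bounded uniformly in $n$. The $v_n$ are bounded on $Q_{4\eps}$, so the derivatives of $w_n$ of order at most $k$ are bounded on $Q_{3\eps}$. By (2.6) and the identity $\partial^ew_n=g_{in}^{(k)}(a_n^i\cdot x)$ for $i$-systems of $W_n$, the functions $g_{in}^{(k)}$ are bounded on $J_i$. Taylor's formula gives $g_{in}=\phi_{in}+r_{in}$ on $J_i$, where $\phi^n=(\phi_{in})_i\in\Pi$, and $r_{in}$ and $r_{in}'$ are bounded.

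Thus $\sum_i\phi_{in}(a^i_n\cdot x)$ is bounded on each ball $U_j$, so $\Phi_{W_n}\phi^n$ is bounded. The maps $\Phi_{W_n}$ converge to a map of the same rank, so their least nonzero singular values stay away from $0$. We may therefore replace $\phi^n$ by a bounded sequence with the same images.

After this replacement, $w_n=\sum_i\tilde g_{in}(a^i_n\cdot x)$ on $Q$, with $\tilde g_{in}'$ bounded on $J_i$. For $x\in Q\cap U_j$ both $a_n^i\cdot x$ and $a^i\cdot x$ lie in the interval $J_{ij}$. Hence $\|w_n-\sum_i\tilde g_{in}(a^i\cdot x)\|_Q\to0$. The last sum agrees on $Q$ with an element of $\cR(W)$, and (2.7) completes the proof.
\end{proof}

We can now prove the main result. In it, $V$ denotes a system of $k$ weights and $|V-W|$ is the distance in $(\R^d)^k$.

\bigskip

\textbf{Theorem 2.1.} \textit{Let $W$ consist of any finite number of weights in $\R^d$, and let $\sigma$ be continuous and not mean periodic.}

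\textit{1) Let $Q$ be a star body. The formula
\[
E(f,\cN(\sigma))=\sup_{p\subset Q}|G_p(f)|, \tag{2.8}
\]
with $p$ running over the cycles with respect to $W$, holds for all $f\in C(Q)$ if and only if $W$ is regular. It holds whenever $W$ is algebraic or in general position. In particular, it holds for every $W$ if $d=2$ or $k\le3$, and for almost every $W$ for any $d$ and $k$.}

\textit{2) If $Q$ is a star body and $W$ is arbitrary, then for all $f\in C(Q)$}
\[
E(f,\cN(\sigma))=\lim_{\eps\to0}\ \sup_{|V-W|\le\eps}S_V(f,Q). \tag{2.9}
\]

\textit{3) If $Q$ is any compact set and $W$ is arbitrary, then for all $f\in C(Q)$
\[
E(f,\cN(\sigma))=\lim_{\eps\to0}\ \sup_{|V-W|\le\eps}S_V(f,Q_\eps). \tag{2.10}
\]
If $W$ is algebraic, or if $W$ is regular and $Q$ is connected, then also}
\[
E(f,\cN(\sigma))=\lim_{\eps\to0}S_W(f,Q_\eps). \tag{2.11}
\]

\begin{proof}
By (2.1) we may work with $E_W(f,Q)$. All the limits exist by monotonicity.

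We begin with 3). Let $v=\sum_ig_i(a^i\cdot x)$ with continuous $g_i$. By Lemma 2.1 and uniform continuity on compact sets,
\[
S_V(f,Q_\eps)\le\Big\|f-\sum_ig_i(b^i\cdot x)\Big\|_{Q_\eps}\le\|f-v\|_Q+o(1)\qquad(\eps\to0),
\]
uniformly over $V=(b^1,\dots,b^k)$ with $|V-W|\le\eps$. So the limits in (2.10) and (2.11) are at most $E_W(f,Q)$.

The reverse inequality in (2.11) follows from Lemma 2.2 if $W$ is algebraic, and from Lemma 2.3 if $W$ is regular and $Q$ is connected. For arbitrary $W$, take $W_n$ from Lemma 2.5 and apply Lemma 2.2 to $W_n$ and $Q_{4\eps}$. This gives
\[
E_W(f,Q)\le\sup_{|V-W|\le5\eps}S_V(f,Q_{5\eps})+2\omega(\eps),
\]
and (2.10) follows.

Now let $Q$ be a star body. We may assume that $c=0$ in Definition 2.3. Put $M=1+\max_Q|x|$ and fix $0<\lambda<1$. For all sufficiently small $\eps\le1$ we have $\lambda Q_\eps\subset Q$. If $p\subset Q_\eps$ is a cycle with respect to some $V$, then so is $\lambda p\subset Q$. Hence
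\[
S_V(f,Q)\le S_V(f,Q_\eps)\le S_V(f,Q)+\omega((1-\lambda)M).
\]
Thus $S_V(f,Q_\eps)\to S_V(f,Q)$ uniformly in $V$, and (2.10) becomes (2.9). Since $Q$ is connected, (2.11) becomes (2.8) for all algebraic and all regular $W$. By Lemma 2.4 this includes the systems in general position.

Conversely, suppose (2.8) holds for all $f$. Let $P\in\cP(W)$ be homogeneous of degree $m\ge1$. All cycle functionals vanish on $P$, so $P$ is a uniform limit on $Q$ of sums $\sum_ig_i(a^i\cdot x)$, and the $g_i$ may be taken smooth. We finish with a classical argument (cf.\ \cite{LP}). Let $q$ be a form of degree $m$ vanishing at every $a^i$. The operator $q(\partial)$ annihilates these sums. Passing to the limit in the sense of distributions in the interior of $Q$, we get $q(\partial)P=0$. The pairing $(q,P)\mapsto q(\partial)P$ is nondegenerate on forms of degree $m$, and $q(\partial)(a\cdot x)^m=m!\,q(a)$. So $P$ lies in the span of the powers $(a^i\cdot x)^m$, and $W$ is regular.
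\end{proof}

We first return to two weights. The hypothesis below follows from the closing condition of \cite[Theorem 2.1]{I22} in the form used in the proof given there, where the paths themselves are closed. So the best approximation assumption of that theorem can be dropped. This special case can also be deduced from the results of \cite{MO}.

\bigskip

\textbf{Corollary 2.1.} \textit{Let $k=2$ and let $Q$ be compact. Suppose there is $N$ such that any two distinct points joined by a path in $Q$ are joined by a path in $Q$ with at most $N$ points. Then (2.8) holds for every $f\in C(Q)$, and $p$ may be restricted to closed paths.}

\begin{proof}
After a linear change of variables the weights are coordinate vectors, so (2.11) applies. Let $E=E_W(f,Q)$; we may assume $E>0$. Fix $n$. For $0<\eps<E$ there is a closed path $p\subset Q_\eps$ with $|G_p(f)|>E-\eps$. Shift it cyclically so that its first step preserves $a^1\cdot x$, and continue it periodically. The alternating sums of $f$ over $2n$ consecutive points, starting at odd positions, have mean $2nG_p(f)$. So one of them has modulus at least $2n(E-\eps)$. Letting $\eps\to0$, by compactness we find $q_1,\dots,q_{2n}\in Q$ with
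\[
a^1\cdot q_1=a^1\cdot q_2,\quad a^2\cdot q_2=a^2\cdot q_3,\quad\dots,\qquad\Big|\sum_j(-1)^{j+1}f(q_j)\Big|\ge2nE .
\]
If $q_{2n}=q_1$, this is a cycle. Otherwise, a shortest sequence in $Q$ from $q_{2n}$ to $q_1$ whose steps each preserve $a^1\cdot x$ or $a^2\cdot x$ is a path, and it has at most $N$ points. Append its inner points, repeating either endpoint if this is needed to keep the alternation. In both cases we get a cycle with at most $N$ added points. Hence $S_W(f,Q)\ge(2nE-N\|f\|_Q)/(2n+N)$. Let $n\to\infty$ and use Lemma 2.1.
\end{proof}

Convex bodies need not satisfy this hypothesis. For the coordinate weights and the triangle with vertices $(0,0),(1,2),(2,1)$, one step changes a coordinate by a factor of at most $4$. So the paths from $(1,1)$ to $(2^{-n},2^{-n})$ become arbitrarily long. Theorem 2.1 applies nevertheless.

Formula (2.8) also holds on many sets that are not star-shaped.

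\bigskip

\textbf{Corollary 2.2.} \textit{Let $K$ be compact. Suppose that $W$ is algebraic, or that $W$ is regular and $K$ is connected. Then for all $t>0$ outside a countable set, (2.8) holds on $Q=K_t$ for every $f\in C(Q)$.}

\begin{proof}
Let $f$ be a polynomial with rational coefficients. By (2.11) and Lemma 2.1, $E_W(f,K_s)\le S_W(f,K_t)\le E_W(f,K_t)$ for $0<s<t$. So (2.8) holds for $f$ at every continuity point of the monotone function $t\mapsto E_W(f,K_t)$. There are countably many such $f$, they are dense in $C(K_t)$, and both sides of (2.8) are $1$-Lipschitz in $f$.
\end{proof}

For algebraic weights the formula has a quantitative form.

\bigskip

\textbf{Corollary 2.3.} \textit{Let $Q$ be a convex body and let $W$ be algebraic. There is $C=C(Q,W)$ such that for every $f\in C(Q)$ and every $n\ge1$, some cycle $p\subset Q$ with at most $n$ distinct points satisfies}
\[
|G_p(f)|\le E(f,\cN(\sigma))\le|G_p(f)|+C\,\omega(f,Q;1/n).
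\]

\begin{proof}
We may assume that $Q$ contains the ball of radius $\rho$ about $0$. Put $\ell=\diam Q$. By convexity, $\omega(f,Q;t\delta)\le(t+1)\omega(f,Q;\delta)$. For $n<2C_0$ take $p=(0,0)$ and use $E_W(f,Q)\le\omega(f,Q;\ell)$.

For $n\ge2C_0$ put $\eps=2C_0\ell/n$ and $\lambda=\rho/(\rho+\eps)$. Then $\lambda Q_\eps\subset Q$, and $|x-\lambda x|\le\ell\eps/\rho$ on $Q$. Apply Lemma 2.2 to $f(\lambda x)$, and multiply the resulting cycle by $\lambda$. We get a cycle $p\subset Q$ with at most $C_0+n/2\le n$ distinct points such that
\[
E_W(f,Q)\le|G_p(f)|+\omega(f,Q;\eps)+\omega(f,Q;\ell\eps/\rho).\qedhere
\]
\end{proof}

The following examples show that neither perturbation in (2.10) can be omitted in general, and that the order $1/n$ cannot be improved in general.

\bigskip

\textbf{Example 1.} Let $t_1,\dots,t_7\in\R$ be algebraically independent over $\mathbb Q$, and let $a^i=(1,t_i,t_i^2)$. Aliev \cite{Al} proved that $x_2^2\in\cP(W)$, as follows. Take a derivation $D$ of the field $\R$ with $Dt_i=1/t_i$. Then
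\[
t_iD(a^i\cdot x)=x_2+(Dx_1+2x_3)t_i+(Dx_2)t_i^2+(Dx_3)t_i^3 .
\]
The square of the right side is a polynomial in $t_i$ of degree at most $6$ with constant term $x_2^2$. By Lagrange interpolation, $x_2^2$ is a linear combination of the seven ridge functions $(D(a^i\cdot x))^2$.

Hence $G_p(x_2^2)=0$ for every cycle. On the other hand, $\partial_2^2-\partial_1\partial_3$ annihilates $\cR(W)$ in the sense of distributions, but does not annihilate $x_2^2$. So $E(x_2^2,\cN(\sigma))>0$ on every star body in $\R^3$, and (2.8) fails for these weights.

\bigskip

\textbf{Example 2.} Let $W$ consist of the two coordinate vectors of $\R^2$, and let $1/2<\tau\le3/4$. Let $\psi$ be $1$-periodic and linear on $[0,\tau]$ and $[\tau,1]$, with $\psi(0)=1$ and $\psi(\tau)=-1$. Its slopes have modulus between $2$ and $8$. Put $f(x)=\psi(x_1-x_2)$. Let $X_+$ and $X_-$ be the parts of $[0,1]^2$ where $x_1-x_2$ lies in $\mathbb Z$ and in $\tau+\mathbb Z$, respectively. Each carries a probability measure with uniform marginals, and $f=\pm1$ on $X_\pm$. So the error equals $1$ both on $X_+\cup X_-$ and on the square. Note that the alternating sum of $x_1-x_2$ over any cycle is zero.

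If $\tau$ is irrational, a cycle in $X_+\cup X_-$ must therefore visit $X_-$ equally often at odd and at even positions. Then $G_p(f)=0$, so (2.8) fails on this compact set. Failures of this kind are classical (see \cite{Kh,MO}).

Now let $\tau=1/2+1/(2n)$ with $n\ge2$, and let $p$ be a closed path in the square with $2m\le n$ points. Let $\delta_j$ be the distance from the value of $x_1-x_2$ at $p_j$ to $\mathbb Z$ for odd $j$, and to $\tau+\mathbb Z$ for even $j$. Then
\[
\sum_j\delta_j\ge\dist(m\tau,\mathbb Z)\ge\frac m{2n},\qquad(-1)^{j+1}f(p_j)\le1-2\delta_j .
\]
Hence $G_p(f)\le1-1/(2n)$, and a cyclic shift gives the same bound for $-G_p(f)$. By the splitting described after Definition 2.1, the bound holds for all cycles with at most $n$ distinct points. So on the square the order $1/n$ in Corollary 2.3 is exact for the class of functions with a fixed Lipschitz constant.

\bigskip

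\textbf{Remark.} For algebraic weights the proof is constructive. The cycle in Corollary 2.3 comes from a linear program on a finite set that does not depend on $f$, and Lemma 2.2 turns the dual solution into a nearly best continuous ridge sum. For other regular weights we used an invariant mean, and we have no bound on the size of the cycles. We also do not know a geometric description of all compact sets on which (2.8) holds without passing to a limit.

\end{document}
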